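# A Sharp Skellam Inequality and the Optimal Constant for Locally Private Sparse Ternary Vectors with 1 ≪ s ≪ d

Claude

*Autonomous unpublished manuscript*

**Abstract.** Averaging sparse ternary vectors is a basic task in federated learning and key-value analytics. Under $\epsilon$-local differential privacy with $\epsilon\le1$, the Collision mechanism of Wang et al. has squared error $O(\frac{ds}{n\epsilon^2})$ for $n$ users, dimension $d$ and sparsity $s$. Their CoCo mechanism lowers the leading constant. We determine how far this constant can be lowered. For every fixed $\epsilon>0$, as $s\to\infty$, $s/d\to0$ and $ns/d^2\to\infty$, the minimax squared error is $(4\lambda_\epsilon+o(1))\,ds/n$, where $\lambda_\epsilon$ solves
$$e^{-\lambda}\big[(1+2\lambda)I_0(\lambda)+2\lambda I_1(\lambda)\big]=\coth(\epsilon/2).$$
The lower bound covers interactive protocols and biased estimators. It is attained by a non-interactive mechanism, Vote, which uses shared hash functions and $O(\log s)$ bits per user. Vote's constant is strictly below those of CoCo and PrivUnit at every $\epsilon$, and its saving over CoCo tends to about 37% as $\epsilon\to0$. The lower bound rests on a new inequality: among all symmetric infinitely divisible laws of a given finite variance, and for every $m>0$, $\mathbb E|Y-m|$ is uniquely maximized by the Skellam law with jumps $\pm2m$.

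## 1 Introduction

Data protection rules increasingly require services to learn about their users without holding raw records. Local differential privacy (LDP) meets this need by randomizing each record on the user's device. The cost is statistical. Squared error decays as $1/n$, so a constant factor lost by the mechanism must be repaid by the same factor in users.

Following Wang et al. [1], we study records in
$$\mathcal X^s=\{\mathbf x\in\{-1,0,1\}^d:\ \|\mathbf x\|_0=s\}.$$

### 1.1 Gradient and Key-value Aggregation

A sparsified, sign-quantized gradient is an element of $\mathcal X^s$. So is a list of $s$ keys, each carrying a binary rating. In both applications the server wants the mean vector, and a user typically holds many entries but only a small fraction of all possible ones. We therefore focus on $1\ll s\ll d$.

### 1.2 Existing Results

Using the framework of [2], Wang et al. [1] showed that the large-sample minimax squared error has order $ds/(n\epsilon^2)$ for $\epsilon\le1$. Their Collision and CoCo mechanisms attain this order and improve on [3], [4], [5]. The recent mechanism of [6] has the same order and adds robustness to poisoning. These works leave the optimal constant open.

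Sharp constants are known for other domains. Subset selection is optimal for categorical data [7], [8]. For the Euclidean sphere, PrivUnit [9] is optimal among unbiased non-interactive protocols [10]. Neither result gives a sharp lower bound for $\mathcal X^s$.

### 1.3 Our Contributions

- **A sharp Skellam inequality.** We find the maximum of $\mathbb E|Y-m|$ over symmetric infinitely divisible laws of a given finite variance, and its unique maximizer. The jumps are unrestricted and a Gaussian component is allowed.
- **Minimax lower bounds.** We derive a finite-sample lower bound for all pure $\epsilon$-LDP protocols and all estimators. For fixed $\epsilon$, $1\ll s\ll d$ and $n\gg d^2/s$, its leading term is $4\lambda_\epsilon ds/n$.
- **An optimal mean mechanism.** CoCo resolves a hash conflict by letting one entry overwrite another. Vote adds the conflicting signs and favors the majority. It matches the lower bound to first order in the same regime.

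Section 2 fixes notation and Section 3 discusses the closest work. Section 4 gives the inequality and the lower bound, and Section 5 presents Vote. Section 6 compares constants and Section 7 concludes. The longer proofs are in the appendices.

## 2 Preliminaries

### 2.1 Differential Privacy

**Definition 1 ($\epsilon$-LDP protocol).** A protocol on $\mathbf x_1,\dots,\mathbf x_n\in\mathcal X^s$ is $\epsilon$-LDP if its transcript $\mathbf z$ has a density $\prod_iq_i(\mathbf z\mid\mathbf x_i)$ with respect to a fixed measure, and $q_i(\mathbf z\mid\mathbf x)\le e^\epsilon q_i(\mathbf z\mid\mathbf x')$ for all $i,\mathbf z,\mathbf x,\mathbf x'$.

The factor $q_i$ collects all messages of user $i$. Non-interactive, sequential and fully interactive protocols have this form, with or without public randomness.

### 2.2 Local Private Minimax Risks

Let the records be i.i.d. from a distribution $P$ on $\mathcal X^s$ with mean $\theta(P)$. The minimax risk is
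$$\mathfrak M_n=\inf_{\text{protocol}}\ \inf_{\widehat\theta}\ \sup_P\ \mathbb E\|\widehat\theta(\mathbf z)-\theta(P)\|_2^2 .$$
A mechanism has *constant* $C$ if its squared error is $(C+o(1))\,ds/n$ as $s\to\infty$ and $s/d\to0$ with $\epsilon$ fixed.

### 2.3 Skellam Distributions

Let $K_\lambda$ be the difference of two independent Poisson variables of mean $\lambda/2$. It has variance $\lambda$, and $p_j(\lambda):=\mathbb P[K_\lambda=j]=e^{-\lambda}I_j(\lambda)$, where $I_j$ is the modified Bessel function. Put $\Phi=p_0+p_1$ and $M(\lambda)=\mathbb E|K_\lambda-\frac12|$. The Bessel recurrences give
$$p_0'=p_1-p_0<0,\quad \Phi'=-\frac{p_1}{\lambda},\quad \mathbb E|K_\lambda|=\lambda\Phi,\quad M=\lambda\Phi+\frac{p_0}2,\quad M'=\frac\Phi2. \tag{1}$$
In particular, $\sqrt\lambda\,\Phi(\lambda)$ is strictly increasing. The function $M$ increases from $M(0)=\frac12$, and $M(\lambda)\sim\sqrt{2\lambda/\pi}$ at infinity. We can therefore define $\lambda_\epsilon$ and $C_\epsilon$ by
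$$2M(\lambda_\epsilon)=1+\kappa,\qquad \kappa:=\frac2{e^\epsilon-1},\qquad C_\epsilon:=4\lambda_\epsilon. \tag{2}$$
Then $C_\epsilon\sim2\pi/\epsilon^2$ as $\epsilon\to0$, and $C_\epsilon\sim8e^{-\epsilon}$ as $\epsilon\to\infty$.

We write $W\le_{cx}Y$ if $\mathbb Ef(W)\le\mathbb Ef(Y)$ for every convex $f$.

## 3 Closely Related Works

### 3.1 Numerical Vectors with Local DP

The constants below are the limits of the variance formulas for each mechanism's standard unbiased estimator.

**The Collision mechanism [1].** The $2d$ signed events are hashed to $t$ symbols, and the symbols hit by the input are favored. With $\mu=s/t$, the best constant is
$$\min_{0<\mu<1}\frac{2(\mu+\kappa/2)^2}{\mu(1-\mu)^2}.$$

**The CoCo mechanism [1].** The two signs of a coordinate are hashed to opposite symbols of one bucket, and conflicts are resolved by overwriting. With $\mu=2s/t\le1$, the variance formula in [1] gives
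$$C^{\rm CoCo}_\epsilon=\min_{0<\mu\le1}\frac{\mu(\mu+\kappa)^2}{(1-e^{-\mu})^2}.$$

**The PrivSet mechanism [11].** The output is a subset of events, and subsets that meet the input are favored. On the $2d$ signed events, the best constant is $\min_{\mu>0}\frac2\mu\big((1+\frac\kappa2)e^\mu-1\big)^2$.

**The PrivUnit mechanism [9], [10].** Applied to $\mathbf x/\sqrt s$ with optimal parameters, it has constant $C_\epsilon^{\rm Unit}=m^{-2}$. Here $m$ solves $(e^\epsilon-1)\mathbb E(G-m)_+=m$ for a standard normal $G$. PrivUnit ignores sparsity, and its constant decays only as $1/\epsilon$ for large $\epsilon$.

### 3.2 Extremal Bounds for Independent Sums

Bounds on $\mathbb E(Y-m)_+$ from two moments go back to Scarf [12]. Li and Prokhorov [13] study i.i.d. sums. Lebedev [14] uses an inequality for independent sums to maximize squared degrees in hypergraphs. These two works impose no sign symmetry, and their extremal laws are skewed two-point laws.

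For symmetric sums, the function $\Phi$ appears in Kanter's concentration bound [15], [16]. That bound constrains the number of large jumps, whereas we constrain only the variance.

Our proof borrows three tools. They are variation of the Lévy measure, as in Pinelis [17], the zero-bias transform of Goldstein and Reinert [18], and convexity under a Fourier integral, as in Haagerup [19].

## 4 Minimax Lower Bounds

A projection of a uniformly random sparse vector behaves like a symmetric compound Poisson variable. Different directions give different jump distributions with the same variance. The following theorem identifies the most informative one.

**Theorem 1 (Skellam inequality).** Let $Y$ be symmetric and infinitely divisible with variance $\sigma^2\in(0,\infty)$. For every $m>0$,
$$\mathbb E|Y-m|\le2m\,M\!\Big(\frac{\sigma^2}{4m^2}\Big).$$
Equality holds if and only if $Y$ has the law of $2mK_{\sigma^2/(4m^2)}$.

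*Proof.* See Appendices B and C. ∎

The inequality limits what one private view can reveal.

**Lemma 1.** Let $W\le_{cx}Y$, with $Y$ as in Theorem 1. Let $f$ be a random variable with values in $[1,e^\epsilon]$. Then $\mathbb E[fW]/\mathbb Ef\le\sigma/\sqrt{C_\epsilon}$.

*Proof.* Put $m=\sigma/\sqrt{C_\epsilon}$. Theorem 1 and (2) give
$$\mathbb E(W-m)_+\le\mathbb E(Y-m)_+=\tfrac12\big(\mathbb E|Y-m|-m\big)\le\frac m{e^\epsilon-1}.$$
Since $\mathbb EW=0$, we get $\mathbb E[f(W-m)]\le-m+(e^\epsilon-1)\mathbb E(W-m)_+\le0$. ∎

We combine Lemma 1 with the Fisher information approach of Barnes, Chen and Özgür [20].

**Theorem 2 (Minimax lower bound).** For all $\epsilon>0$, $n\ge1$ and $1\le s\le d$,
$$\mathfrak M_n\ge C_\epsilon\frac{ds}n\cdot\frac{\alpha^2}{(1+\xi)^3},\qquad \alpha=\Big(1-\frac sd-\frac1{2\sqrt s}\Big)_+,\quad \xi=\Big(\frac{\pi^2C_\epsilon d^2}{ns}\Big)^{1/3}.$$

*Proof.* See Appendix A. ∎

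## 5 Optimal Mean Mechanism

### 5.1 Mechanism Design

The equality case of Theorem 1 suggests a design. The user should sum about $\lambda_\epsilon$ randomly signed entries and favor the sign of that sum. The buckets of a CountSketch [21] provide such sums.

**Definition 2 ($(d,s,\epsilon,B,r)$-Vote mechanism).** Let $1\le r\le B$. Each user shares with the server independent, uniformly random functions $H_1:[d]\to[B]$ and $H_2:[d]\to\{-1,1\}$.

1. Compute the tallies $T_k=\sum_{j:H_1(j)=k}H_2(j)\mathbf x_j$.
2. Select the $r$ buckets with the largest $|T_k|$, breaking ties by index. Let $\Sigma$ be the sum of their $|T_k|$.
3. For each selected $k$, give weight $e^\epsilon$ to the symbol $(k,\operatorname{sgn}T_k)$, where $\operatorname{sgn}0=1$. Give weight $1$ to every other symbol of $[B]\times\{-1,1\}$.
4. Output a symbol $(k,b)$ with probability equal to its weight divided by $\Omega=2B+(e^\epsilon-1)r$.

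The server averages over users the estimates
$$\widehat{\mathbf x}_j=\frac{b\,H_2(j)\,\mathbf 1[H_1(j)=k]}\gamma,\qquad\gamma=\frac{(e^\epsilon-1)\,\mathbb E\Sigma}{s\,\Omega}.$$

The paired buckets and the fixed normalizer come from CoCo. The number $\mathbb E\Sigma$ depends only on $(s,B,r)$. Since $\Sigma=\sum_{l\ge1}\min\{r,\#\{k:|T_k|\ge l\}\}$, it can be precomputed by dynamic programming over the buckets.

### 5.2 Theoretical Analyses

**Proposition 1.** Vote satisfies $\epsilon$-LDP, and $\mathbb E\widehat{\mathbf x}=\mathbf x$ for every $\mathbf x\in\mathcal X^s$.

*Proof.* Given the hash functions, every output probability is $1/\Omega$ or $e^\epsilon/\Omega$. This proves privacy.

If $\mathbf x_j=0$, then $H_2(j)$ is independent of $(H_1(j),k,b)$, so $\mathbb E\widehat{\mathbf x}_j=0$. On the support, the pairs $(H_1(j),H_2(j)\mathbf x_j)$ are i.i.d. and enter the tallies symmetrically. Hence
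$$\gamma\,\mathbf x_j\,\mathbb E\widehat{\mathbf x}_j=\frac{\mathbb E[bT_k]}s=\frac{(e^\epsilon-1)\mathbb E\Sigma}{s\Omega}=\gamma.\qquad∎$$

**Theorem 3 (Mean squared error).** Fix $\epsilon>0$. Take $B=\lceil s/\lambda_\epsilon\rceil$ and $r=\lceil B(1-p_0(\lambda_\epsilon))\rceil$. On every dataset, Vote estimates $\overline{\mathbf x}=\frac1n\sum_i\mathbf x_i$ with mean squared error at most
$$C_\epsilon\frac{ds}n\Big(1+O_\epsilon\big(s^{-1/2}+s/d\big)\Big).$$

*Proof.* The event $H_1(j)=k$ has probability $1/B$ off the support and at most $e^\epsilon/B$ on it. The error is therefore at most $(d+se^\epsilon)/(nB\gamma^2)$. It remains to show that $s\gamma=\frac12+O_\epsilon(s^{-1/2})$.

Write $\lambda=\lambda_\epsilon$. A tally is a sum of $\mathrm{Bin}(s,1/B)$ random signs, and $K_\lambda$ is a sum of $\mathrm{Poisson}(\lambda)$ random signs. The two counts can be coupled at expected distance $O_\epsilon(1/s)$. Thus
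$$\mathbb E|T_1|=\lambda\Phi+O_\epsilon(1/s),\qquad\mathbb P[T_1\ne0]=1-p_0+O_\epsilon(1/s).$$

The number $N$ of non-zero tallies has mean $r+O_\epsilon(1)$. Rehashing one entry changes $N$ by at most $2$, so $\operatorname{Var}N\le2s$ by the Efron–Stein inequality. Step 2 omits $(N-r)_+$ non-zero tallies, each of size at most $s/r=O_\epsilon(1)$. Hence $\mathbb E\Sigma=B\lambda\Phi+O_\epsilon(\sqrt s)$, and
$$s\gamma=\frac{\lambda\Phi}{\kappa+1-p_0}+O_\epsilon(s^{-1/2}).$$
By (1) and (2), the fraction equals $\frac12$. ∎

For fixed $\epsilon$, a user performs $O(s)$ operations and hash evaluations and sends $\log_2s+O(1)$ bits.

**Corollary 1.** For fixed $\epsilon>0$, if $s\to\infty$, $s/d\to0$ and $ns/d^2\to\infty$, then
$$\mathfrak M_n=(C_\epsilon+o(1))\frac{ds}n.$$
The same holds for the minimax error in estimating $\overline{\mathbf x}$ over worst-case datasets.

*Proof.* We have $\mathbb E\|\overline{\mathbf x}-\theta(P)\|_2^2\le s/n=o(ds/n)$. Apply the triangle inequality in $L^2$ to Theorems 2 and 3. ∎

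The formula fails at both ends of the sparsity range. For $s=1$, apply binary randomized response to $\sum_jH_2(j)\mathbf x_j$. For $s=d$, apply it to a random coordinate. In both cases the error is at most $\coth^2(\epsilon/2)\,ds/n$, which is below $C_\epsilon ds/n$ for small $\epsilon$.

## 6 Comparison of Constants

**Proposition 2.** For every $\epsilon>0$, $C_\epsilon<C_\epsilon^{\rm CoCo}$ and $C_\epsilon<C_\epsilon^{\rm Unit}$. As $\epsilon\to0$,
$$C_\epsilon/C_\epsilon^{\rm CoCo}\to\tfrac\pi2(1-e^{-1})^2\approx0.628.$$

*Proof.* Apply Lemma 1 with $W=Y=K_\mu$ and $f=e^{\epsilon\mathbf 1[W>0]}$. It gives
$$C_\epsilon\le\frac{\mu\,(\kappa+1-p_0(\mu))^2}{(\mathbb E|K_\mu|)^2}.$$
Here $1-p_0(\mu)<\mu$. Also $\mathbb E|K_\mu|\ge1-e^{-\mu}$, because a non-empty sum of random signs has mean absolute value at least $1$. This proves the first inequality.

The second inequality holds because Theorem 1 is strict for a Gaussian variable. For the limit, $\mu/(1-e^{-\mu})^2$ decreases on $(0,1]$, so $\epsilon^2C^{\rm CoCo}_\epsilon\to4/(1-e^{-1})^2$. ∎

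Table 1 evaluates the formulas of Section 3.1 and equation (2). PrivUnit is very close to optimal for small budgets, and the other three mechanisms are close for large budgets. Vote attains the optimum throughout.

**Table 1. Constants multiplying $ds/n$.**

| Mechanism | $\epsilon=0.5$ | $\epsilon=1$ | $\epsilon=2$ | $\epsilon=4$ |
|---|---|---|---|---|
| Collision | 45.6 | 9.55 | 1.62 | 0.155 |
| CoCo | 39.5 | 8.92 | 1.60 | 0.155 |
| PrivSet | 38.8 | 8.51 | 1.54 | 0.153 |
| PrivUnit | 25.18 | 6.33 | 1.62 | 0.435 |
| **Vote and lower bound** | **25.17** | **6.255** | **1.355** | **0.151** |

## 7 Conclusion

For fixed $\epsilon$, $1\ll s\ll d$ and $n\gg d^2/s$, the minimax squared error for locally private sparse ternary vectors is asymptotic to $4\lambda_\epsilon ds/n$. Replacing CoCo's overwriting by a majority vote, with the right number of buckets, gains everything that can be gained to first order. Interaction, bias and longer messages add nothing further.

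**Future research.** We have not determined the constant for fixed $s$ or for $s$ proportional to $d$. The first case calls for an analogue of Theorem 1 for a fixed number of i.i.d. symmetric summands.

## Appendix A: Proof of Minimax Lower Bounds

Assume $\alpha>0$. The proof has four steps.

**1) Compare with a Skellam vector.** Let $\mathbf K$ have $d$ independent entries distributed as $K_{s/d}$, and let $N$ count its non-zero entries. Build $\mathbf X^0\in\mathcal X^s$ from the signs of these entries. If $N>s$, delete uniformly chosen ones. If $N<s$, add random signs at uniformly chosen empty positions.

The joint law is invariant under signed permutations. So $\mathbf X^0$ is uniform on $\mathcal X^s$, and $\mathbb E[\mathbf K\mid\mathbf X^0]=\alpha'\mathbf X^0$ for a constant $\alpha'$. Since $se^{-s/d}\le\mathbb EN\le s$ and $\operatorname{Var}N\le s$,
$$\alpha's=\mathbb E\langle\mathbf K,\mathbf X^0\rangle\ge\mathbb E\min\{N,s\}\ge\mathbb EN-\tfrac12\sqrt{\operatorname{Var}N}\ge\alpha s.$$
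By Jensen's inequality, $\langle v,\mathbf X^0\rangle\le_{cx}\langle v,\mathbf K\rangle/\alpha'$ for every $v$.

**2) Construct the distributions.** Let $0<h<1$ and $\delta\in[-h,h]^d$. Under $P_\delta$ the support is uniform, and the signs are independent with means $\delta_j$. Then $\theta(P_\delta)=\frac sd\delta$, and the score is $S_j(\mathbf x)=\mathbf x_j/(1+\delta_j\mathbf x_j)$.

Given the support, the non-zero scores are independent, centered and bounded by $1/(1-h)$. Each is dominated in convex order by a random sign times $1/(1-h)$. For a unit vector $v$, this gives
$$\langle v,S\rangle\le_{cx}\frac{\langle v,\mathbf X^0\rangle}{1-h}\le_{cx}\frac{\langle v,\mathbf K\rangle}{\alpha'(1-h)}.$$
The last variable is symmetric and infinitely divisible, with variance at most $s/(d\alpha^2(1-h)^2)$.

**3) Bound the Fisher information.** Given $\mathbf z$, the records are independent, with laws proportional to $q_i(\mathbf z\mid\cdot)P_\delta(\cdot)$. The score of the transcript is $\sum_i\mathbf u_i$, where $\mathbf u_i=\mathbb E[S(\mathbf x_i)\mid\mathbf z]$. Apply Lemma 1 in every direction $v$, with $f$ proportional to $q_i(\mathbf z\mid\cdot)$:
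$$\|\mathbf u_i\|_2^2\le\frac s{dC_\epsilon\alpha^2(1-h)^2}.$$
For $i\ne j$, conditional independence gives $\mathbb E\langle\mathbf u_i,\mathbf u_j\rangle=\mathbb E\langle S(\mathbf x_i),S(\mathbf x_j)\rangle=0$. So the trace of the Fisher information $\mathcal I(\delta)$ is at most $n$ times the displayed bound.

**4) Bound the risk.** Give the $\delta_j$ independent priors with density $h^{-1}\cos^2(\pi\delta_j/2h)$. The van Trees inequality [22] states that every estimator has Bayes risk
$$\mathbb E\|\widehat\delta-\delta\|_2^2\ge\frac{d^2}{\sup_\delta\operatorname{tr}\mathcal I(\delta)+d\pi^2/h^2}.$$
Multiplying by $s^2/d^2$ and using $\alpha\le1$ gives
$$\mathfrak M_n\ge\frac{\alpha^2C_\epsilon\,ds/n}{(1-h)^{-2}+\xi^3h^{-2}}.$$
At $h=\xi/(1+\xi)$ the denominator equals $(1+\xi)^3$. ∎

## Appendix B: Proof of the Skellam Inequality

By scaling, take $m=\frac12$. We choose a worst-case law and record its first-order conditions. The zero-bias identity then turns the objective into a cubic moment. That moment is convex in the jump distribution, which reduces the problem to estimates for one jump size at a time.

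### B.1 A Worst-case Law

A symmetric infinitely divisible $Y$ of variance $\lambda$ has characteristic function
$$\phi(t)=\exp\Big(-\lambda\int\psi_x(t)\,\rho(dx)\Big),\qquad\psi_x(t)=\frac{1-\cos xt}{x^2},\quad\psi_0(t)=\frac{t^2}2,$$
where $\rho$ is a probability measure on $[0,\infty)$. Write $Y_x$ for the variable with $\rho=\delta_x$. Thus $Y_x=xK_{\lambda/x^2}$ for $x>0$, and $Y_0$ is Gaussian. We use the identities
$$\mathbb E|Y-w|=\frac1\pi\int_{\mathbb R}\frac{1-\phi(t)\cos wt}{t^2}\,dt,\qquad \mathbb E(x-|Y-w|)_+=\frac1\pi\int_{\mathbb R}\phi(t)\cos(wt)\frac{1-\cos xt}{t^2}\,dt. \tag{3}$$

Allow $\rho$ to charge $\infty$, with $\psi_\infty=0$. Such mass counts toward $\lambda$ but does not affect $Y$. The set of all $\rho$ is now weakly compact. By (3) and dominated convergence, the ratio $\mathbb E|Y-\frac12|/M(\lambda)$ is continuous in $(\lambda,\rho)$. It equals $1$ at $\rho=\delta_1$.

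Since $\phi(t)\ge e^{-\lambda t^2/2}$, we have $\mathbb E|Y-\frac12|\le\frac12+\sqrt{2\lambda/\pi}$. So the upper limit of the ratio is at most $1$ as $\lambda\to0$ or $\lambda\to\infty$, uniformly in $\rho$. The ratio therefore attains a maximum $\tau\ge1$.

It suffices to prove that **every maximizer has $\rho=\delta_1$**. Fix a maximizer. It has no mass at $\infty$, because deleting that mass would lower $M(\lambda)$ without changing $Y$. Put
$$\mathsf E=\mathbb E/\tau,\quad\mathsf P=\mathbb P/\tau,\quad Z=Y-\tfrac12,\quad a=p_0(\lambda),\quad c=\tfrac12\Phi(\lambda),\quad\zeta=1-e^{-2\lambda}.$$
Note that $c<a<2c$, that $\mathsf E|Z|=M(\lambda)$, and that $\zeta\le\min\{1,2\lambda\}$.

### B.2 First-order Conditions

Let $\Gamma(x)=\mathsf E(x-|Z|)_+$. Add a small mass at $x>0$ to the measure $\lambda\rho$. By (3) and $M'=c$, maximality gives
$$\Gamma(x)\le cx^2.$$
Next remove a small multiple of the restriction of $\lambda\rho$ to $[\varepsilon,\infty)$. This shows that equality holds for $\rho$-almost every $x>0$. Differentiation under the integral is justified by $\psi_x(t)\le\min\{t^2/2,2/x^2\}$.

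Call $x>0$ a *contact point* if $\Gamma(x)=cx^2$. At such a point the convex function $\Gamma$ touches a smooth majorant, so it is differentiable with slope $2cx$. Hence
$$\mathsf P[|Z|<x]=\mathsf P[|Z|\le x]=2cx,\qquad\mathsf E\big[|Z|-\tfrac x2;\,|Z|<x\big]=0. \tag{4}$$
In particular, $2cx\le1$. So $\rho$ has bounded support, and $Y$ has all moments. For a contact point define
$$g(x)=\frac1{2x}\mathsf E\big[(|Z|-\tfrac x2)^2;\,|Z|<x\big],$$
and put $g(0)=0$.

The bound $\Gamma(x)\le cx^2$ also shows that $Y$ has no atom at $\pm\frac12$. The function $h\mapsto\mathsf E|hY-\frac12|-M(h^2\lambda)$ is therefore differentiable at its maximum $h=1$. Its vanishing derivative, together with $\mathsf E|Z|=2c\lambda+a/2$, gives
$$\mathsf E\big[|Y|;\,|Y|>\tfrac12\big]=2c\lambda,\qquad\mathsf P\big[|Y|<\tfrac12\big]=a. \tag{5}$$

### B.3 Two Averaged Inequalities

Let $U$ be uniform on $[-1,1]$ and independent of $Y$. The zero-bias identity [18] reads
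$$\mathbb E[Yf(Y)]=\lambda\int\mathbb Ef'(Y+xU)\,\rho(dx) \tag{6}$$
for absolutely continuous $f$ with polynomially bounded derivative. Taking $f(y)=e^{ity}$ identifies the law on the right as the zero-bias law of $Y$.

**The first inequality.** For $\vartheta\in\{\frac98,\frac32\}$, define
$$q_\vartheta(y)=|y|^3+\vartheta|y|+\tfrac\vartheta3(1-|y|)_+^3=(1-\tfrac\vartheta3)|y|^3+\tfrac\vartheta6\big(|y-1|^3+|y+1|^3\big),$$
$$\Lambda_\vartheta(x)=\mathbb Eq_\vartheta(Y_x)-\mathbb Eq_\vartheta(Y_1)+\tfrac{c\lambda}2(1-x^2).$$
Take $f(y)=\int_0^y\max\{|w|,\frac12\}\,dw$. Then $2yf(y)$ equals $y^2$ for $|y|<\frac12$ and $|y|^3+|y|/4$ otherwise. Consequently, for $|y|\ne\frac12$,
$$q_\vartheta(y)=2yf(y)+(\vartheta-\tfrac14)|y|\mathbf 1_{|y|>1/2}+\tfrac\vartheta3\mathbf 1_{|y|<1/2}+e_\vartheta(y),$$
where
$$e_\vartheta(y)=\big[(\vartheta-1)y^2+(1-\tfrac\vartheta3)|y|^3\big]\mathbf 1_{|y|<1/2}+\tfrac\vartheta3(1-|y|)^3_+\mathbf 1_{|y|>1/2}\ \ge0.$$

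At a contact point, symmetry and (4) give
$$\mathsf Ef'(Y+xU)=\mathsf E|Z+xU|=M(\lambda)+\frac{\mathsf E(x-|Z|)_+^2}{2x}=M(\lambda)+\frac{cx^2}4+g(x).$$
The two ends of this equation also agree at $x=0$. Now apply (5) and (6). The same calculation applies to $Y_1$ under $\mathbb E$, with $g(1)$ and $e_\vartheta$ replaced by $0$. Subtracting the two results yields
$$\mathsf Eq_\vartheta(Y)-\mathbb Eq_\vartheta(Y_1)=\int\Big[\frac{c\lambda}2(x^2-1)+2\lambda g(x)\Big]\rho(dx)+\mathsf Ee_\vartheta(Y). \tag{7}$$

From $|y|^3=\frac6\pi\int_{\mathbb R}(\cos ty-1+t^2y^2/2)t^{-4}dt$ we obtain
$$\mathbb Eq_\vartheta(Y)=\frac6\pi\int_{\mathbb R}\Big[\big(1-\tfrac\vartheta3+\tfrac\vartheta3\cos t\big)\phi(t)-1+\tfrac{t^2}2\big(\lambda+\tfrac\vartheta3\big)\Big]\frac{dt}{t^4}. \tag{8}$$
The coefficient of $\phi$ is non-negative because $\vartheta\le\frac32$. Jensen's inequality gives $\phi\le\int e^{-\lambda\psi_x}\rho(dx)$. Hence
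$$\mathsf Eq_\vartheta(Y)\le\mathbb Eq_\vartheta(Y)\le\int\mathbb Eq_\vartheta(Y_x)\,\rho(dx).$$
With (7), this proves
$$\int\big[\Lambda_\vartheta(x)-2\lambda g(x)\big]\rho(dx)\ \ge\ \mathsf Ee_\vartheta(Y)\ \ge 0. \tag{9}$$
For small $t\neq0$, the map $x\mapsto\psi_x(t)$ is strictly decreasing on the support of $\rho$. So **the first inequality in (9) is strict unless $\rho$ is a point mass**.

**The second inequality.** Let $f_1(y)=y^3$ for $|y|<\frac12$, and $f_1(y)=\frac18\operatorname{sgn}y$ otherwise. Put $N(x)=\mathsf Ef_1'(Y+xU)-c/4$. By (5), $\mathsf E[Yf_1(Y)]\ge c\lambda/4$. So (6) gives
$$\int N(x)\,\rho(dx)\ge0. \tag{10}$$
For $x>0$, symmetry gives $\mathsf Ef_1'(Y+xU)=\frac1x\mathsf Ef_1(x-Y)$. The two constant pieces of $f_1$ contribute $\frac1{8x}\mathsf P[-x\le Z<x]$ to this. At a contact point that contribution is $c/4$, so
$$N(x)=\frac1x\,\mathsf E\big[(x-Y)^3;\,|x-Y|<\tfrac12\big]. \tag{11}$$

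### B.4 Pointwise Estimates

The next two lemmas concern only the laws $Y_x$. They are proved in Appendix C.

**Lemma 2.** For $0\le x<1$, $\Lambda_{9/8}(x)<0$. For $0\le x\le1$, $\Lambda_{3/2}(x)\le\frac{\zeta c}{32}(1-x^2)^2$.

**Lemma 3.** Let $\varkappa=\min\{1,\ 0.938/(\sqrt\lambda\,\Phi(\lambda))-1\}$ and $\eta=x-1$. Then $a\le(1+\varkappa)c$. For $1\le x\le2$,
$$\frac{\Lambda_{9/8}(x)}{2\lambda}\le\frac{\varkappa c}{16}(2\eta+4\eta^2),\qquad\frac{\Lambda_{3/2}(x)}{2\lambda}\le0.211\,\varkappa c\,\eta^2.$$
For $x\ge2$ and either value of $\vartheta$, $\Lambda_\vartheta(x)/(2\lambda)\le\varkappa c\,(x^2-2.5)/4$.

We also need lower bounds on $g$.

**Lemma 4.** Let $x>1$ be a contact point, and put $\eta=x-1$ and $R=a/(2cx-a)$.

(a) $g(x)\ge cR\eta^2/4$.

(b) If some $x_0\in[\frac14,\frac34]$ is a contact point, then $g(x)\ge\frac c{16}(\eta+\frac34)$.

(c) $g(x)\ge(cx^2-2a)/12$.

*Proof.* Suppose a sub-event of $\{|Z|<x\}$ has $\mathsf P$-mass $w<2cx$, and $|Z|$ has mean $y/2$ on it. Apply Cauchy–Schwarz on this sub-event and on its complement in $\{|Z|<x\}$. By (4),
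$$g(x)\ge\frac{cw(x-y)^2}{4(2cx-w)}.$$
For (a), use $\{|Y|<\frac12\}$, which has $w=a$ and $y=1$. For (b), use $\{|Z|<x_0\}$, which has $w=2cx_0$ and $y=x_0$. This gives $g(x)\ge\frac c4x_0(x-x_0)\ge\frac c{16}(x-\frac14)$.

For (c), let $h(u)=\frac{2+\cos u}3-\frac{\sin u}u$. By (3),
$$g(x)-\frac{cx^2}{12}=\frac1x\int_0^x\Gamma(w)\,dw-\frac{\Gamma(x)}3=\frac1{\pi\tau}\int_{\mathbb R}\phi(t)\cos(\tfrac t2)\,h(xt)\,\frac{dt}{t^2}.$$
We have $h\ge0$, because $u-\frac{3\sin u}{2+\cos u}$ has derivative $\big(\frac{1-\cos u}{2+\cos u}\big)^2$. Also $h\le1+\frac1\pi<\frac43$. Since $(1-v)^2\ge-4v$ for all real $v$,
$$\cos(\tfrac t2)\,h(xt)\ge-\tfrac13(1-\cos\tfrac t2)^2=-\tfrac13\big[2(1-\cos\tfrac t2)-\tfrac12(1-\cos t)\big].$$
Using $\phi\ge0$, (3) and (5), we conclude that
$$g(x)-\frac{cx^2}{12}\ge-\frac13\mathsf E\Big[2(\tfrac12-|Y|)_+-\tfrac12(1-|Y|)_+\Big]\ge-\frac a6.\qquad∎$$

These bounds control all jumps larger than $1$.

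**Lemma 5.** Every contact point $x>1$ satisfies
$$\Lambda_{3/2}(x)+\tfrac\zeta8N(x)\le2\lambda g(x).$$
If there is a contact point in $[\frac14,\frac34]$, then $x$ also satisfies $\Lambda_{9/8}(x)\le2\lambda g(x)$. Moreover, $\zeta a\le\frac32c$ for every $\lambda$.

*Proof.* Put $\beta=\zeta/(16\lambda)$. Only the event $0<x-Y<\frac12$ contributes positively to (11). On this event $0<Z<x$ and $x-Y=\frac\eta2-(|Z|-\frac x2)$. So
$$(x-Y)^3\le\tfrac18\quad\text{and}\quad(x-Y)^3\le\tfrac12(x-Y)^2\le\tfrac{\eta^2}4+(|Z|-\tfrac x2)^2.$$
It follows that $N(x)\le c/4$ and $N(x)\le c\eta^2/2+2g(x)$.

For $x\le2$, Lemma 3 and Lemma 4(a),(b) reduce the first two claims to
$$0.211\varkappa+\frac\beta2\le\frac{(1-2\beta)R}4,\qquad\varkappa(2\eta+4\eta^2)\le\eta+\frac34. \tag{12}$$
The quantities $a,\Phi,\varkappa,\beta$ are non-increasing in $\lambda$. From $2cx\le1$ we get $\eta\le1/\Phi-1$ and $R\ge a/(1-a)$. From $x\le2$ and $a>c$ we get $R\ge\frac13$. At $\lambda=0.6,\ 1,\ 1.5,\ 2$, the values of $(p_0,p_1)$ to four decimals are
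$$(0.5993,\,0.1722),\quad(0.4658,\,0.2079),\quad(0.3674,\,0.2190),\quad(0.3085,\,0.2153).$$
These facts give the following bounds.

| Range of $\lambda$ | $\eta\le$ | $\varkappa\le$ | $\beta\le$ | $R\ge$ | First part of (12) | Second part of (12) |
|---|---|---|---|---|---|---|
| $(0,0.6]$ | 0.30 | 1 | 0.125 | 1.49 | $0.274<0.279$ | $0.96<1.05$ |
| $[0.6,1]$ | 0.49 | 0.57 | 0.073 | 0.87 | $0.157<0.185$ | $1.11<1.24$ |
| $[1,1.5]$ | 0.71 | 0.40 | 0.055 | 0.58 | $0.112<0.129$ | $1.38<1.46$ |
| $[1.5,2]$ | 0.91 | 0.31 | 0.040 | 0.44 | $0.086<0.101$ | $1.60<1.66$ |
| $[2,\infty)$ | 1 | 0.27 | 0.031 | 1/3 | $0.073<0.078$ | $1.62<1.75$ |

The last column is evaluated at the largest allowed $\eta$. This suffices because the left side minus the right side is convex in $\eta$ and negative at $0$.

For $x>2$ we have $\Phi\le1/x<\frac12$, so $\lambda>2$. Then $\varkappa\le0.27$ and $\beta\le0.031$. Both claims follow from Lemma 3, Lemma 4(c) and the inequality
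$$0.0675(x^2-2.5)+0.008\le(x^2-2.54)/12\qquad(x\ge2).$$

Finally, $\zeta\le0.7$ in the first row and $\zeta\le0.87$ in the second. So $\zeta(1+\varkappa)\le\frac32$ in every row. ∎

### B.5 Conclusion of the Proof

First suppose $\rho=\delta_x$. If $x<1$, Lemma 2 contradicts (9) with $\vartheta=\frac98$. If $x>1$, then $\mathbb E|Y|=\lambda\Phi(\lambda/x^2)/x<\lambda\Phi(\lambda)$, because $\sqrt\lambda\,\Phi(\lambda)$ is strictly increasing. This contradicts (5). Hence $x=1$.

Now suppose that $\rho$ is not a point mass, so that (9) is strict. We derive a contradiction in two cases.

**Case 1: there is a contact point in $[\frac14,\frac34]$.** By Lemmas 2 and 5, and since $\Lambda_{9/8}(1)=0$, we have $\Lambda_{9/8}\le2\lambda g$ at $\rho$-almost every point. This contradicts the strict form of (9).

**Case 2: there is no such contact point.** Write $e=e_{3/2}$. We claim that at $x=0$ and at every contact point,
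$$\Lambda_{3/2}(x)+\tfrac\zeta8N(x)\le2\lambda g(x)+\mathsf Ee(Y). \tag{13}$$
Integrating (13) against $\rho$ and using (10) contradicts the strict form of (9). Lemma 5 proves (13) for $x>1$, so two ranges remain.

*The range $0\le x<\frac14$.* Put $V=\mathsf E[Y^2;\,|Y|<\frac12]$. By symmetry, and then by Jensen's inequality with (4),
$$\mathsf Ee(Y)=\tfrac12V+\mathsf E(\tfrac12-|Z|)_+^3\ge\tfrac12V+\tfrac c4x(1-x)^3.$$

The event $|Y|<\frac12$ contributes at most $3V+ax^2$ to $\mathsf Ef_1'(Y+xU)$. Its complement contributes nothing if $x=0$. If $x>0$, it contributes
$$\frac1x\mathsf E\big[\tfrac18-(\tfrac12+Z-x)^3;\ 0<Z<x\big].$$
The integrand is non-negative and concave on $[0,x]$. Replace $Z$ by $|Z|$, enlarge the event to $\{|Z|<x\}$, and apply Jensen's inequality with (4). The contribution is at most $\frac c4(1-(1-x)^3)$. Thus
$$N(x)\le3V+ax^2-\tfrac c4(1-x)^3.$$
Lemma 2 and $\zeta a\le\frac32c$ now give
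$$\Lambda_{3/2}(x)+\tfrac\zeta8N(x)\le\tfrac38V+\tfrac{cx}{32}(3+x+x^2+x^3).$$
On this range $3+x+x^2+x^3<\frac{27}8\le8(1-x)^3$, so (13) follows.

*The range $\frac34<x\le1$.* Put
$$w_1=\mathsf P[|Y|<\tfrac14],\qquad w_2=a-w_1,\qquad T=\mathsf E[(1-Y)_+^3;\,Y>\tfrac12].$$
The event $\{|Y|<\frac14\}$ lies inside $\{|Z|<x\}$, and $|Z|$ has mean $\frac12$ on it. Hence $g(x)\ge w_1(1-x)^2/8$.

By (11), $N(x)\le\frac43(\frac{w_2}{16}+T)$. The definition of $e$ gives $\mathsf Ee(Y)\ge\frac{w_2}{32}+T$. Therefore
$$\mathsf Ee(Y)-\tfrac\zeta8N(x)\ge\frac{w_2}{48}\ge\frac{w_2(1-x)^2}8.$$
Using $\zeta\le\min\{1,2\lambda\}$, $a>c$ and Lemma 2, we obtain
$$2\lambda g(x)+\mathsf Ee(Y)-\tfrac\zeta8N(x)\ge\frac{\zeta a(1-x)^2}8\ge\frac{\zeta c(1-x^2)^2}{32}\ge\Lambda_{3/2}(x).$$
This proves (13).

Every maximizer therefore has $\rho=\delta_1$. Hence $\tau=1$, which gives Theorem 1 together with its equality case. ∎

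## Appendix C: Proofs of the Single-jump Estimates

### C.1 Proof of Lemma 2

The case $x=1$ is trivial, so let $0<x<1$. We write $\Lambda_\vartheta(x)$ as an integral against a kernel that does not depend on $\lambda$, and then bound the kernel.

**The kernel.** Let $\mathrm{f.p.}\int_0^\infty$ denote the limit of $\int_\varepsilon^\infty$ as $\varepsilon\to0$, after the multiples of $\varepsilon^{-3}$ and $\varepsilon^{-1}$ are discarded. An odd analytic change of variable with non-zero derivative at $0$ preserves this value, since it creates no constant term.

The function $\chi(y)=(1-|y|)_+^3$ has Fourier transform $\widehat\chi(t)=6t^{-2}-12(1-\cos t)t^{-4}$. Equation (8) becomes
$$\mathbb Eq_\vartheta(Y_x)=\frac1\pi\,\mathrm{f.p.}\!\int_0^\infty F(t)e^{-\lambda\psi_x(t)}dt,\qquad F(t)=\frac{12}{t^4}-\frac{2\vartheta}{t^2}+\frac\vartheta3\widehat\chi(t)\ge0.$$
The function $\psi_x$ is even and $2\pi/x$-periodic. Fold the integral onto $[0,\pi/x]$ and substitute $u=\sin(xt/2)/x$. With $t_j=t+2\pi j/x$, this gives
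$$\mathbb Eq_\vartheta(Y_x)=\frac2\pi\,\mathrm{f.p.}\!\int_0^\infty e^{-2\lambda u^2}k_x(u)\,du,\qquad k_x(u)=\frac{\mathbf 1_{u<1/x}}{\sqrt{1-x^2u^2}}\sum_{j\in\mathbb Z}F(t_j)\ge0.$$
The standard cosecant sums are
$$\sum_jt_j^{-2}=\frac1{4u^2},\qquad\sum_jt_j^{-4}=\frac{3-2x^2u^2}{48u^4}.$$
Poisson summation, with $\widehat\chi(0)=\frac12$ and $\widehat\chi(t)\le6t^{-2}$, gives
$$\sum_j\widehat\chi(t_j)=x\sum_l\chi(lx)\cos(lxt)\le\sum_j\widehat\chi(2\pi j/x)\le\frac{1+x^2}2.$$
These formulas also hold at $x=1$, where the last display is an equality.

The same folding applied to (3) represents $2c\lambda=\mathbb E|Y_1|$ by the kernel $-\mathbf 1_{u<1}/(2u^2\sqrt{1-u^2})$. Hence
$$\Lambda_\vartheta(x)=\frac2\pi\int_0^\infty e^{-2\lambda u^2}k(u)\,du,\qquad k=k_x-k_1-\frac{(1-x^2)\mathbf 1_{u<1}}{8u^2\sqrt{1-u^2}}.$$
Near zero, $k_x=\frac34u^{-4}-(\frac{x^2}8+\frac\vartheta2)u^{-2}+O(1)$. The singular terms cancel in $k$, so $k$ is integrable and no finite part is needed.

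Letting $\lambda\to0$ shows that $\int_0^\infty k=0$. Also $k\ge0$ on $(1,\infty)$. Therefore
$$\Lambda_\vartheta(x)\le\frac2\pi\int_0^1\big(e^{-2\lambda u^2}-e^{-2\lambda}\big)k(u)\,du. \tag{14}$$

**The bound on $(0,1)$.** Put $v=u^2$, $P=\sqrt{1-v}$, $Q=\sqrt{1-x^2v}$ and $\Delta=Q^2-P^2=(1-x^2)v$. The formulas above give $24v^2k\le A/Q-D/P$, where
$$A=18-12(x^2+\vartheta)v+4\vartheta(1+x^2)v^2,\qquad D=18-12(1+\vartheta)v+8\vartheta v^2+3\Delta.$$
Since $A-D=(9-4\vartheta v)\Delta$ and $P(P+Q)\le2P^2+\Delta/2$,
$$24v^2k\le\frac{Q-P}{PQ}\big[(9-4\vartheta v)P(P+Q)-D\big]\le\frac{\Delta\,\big[(4\vartheta-6)v+(\frac32-2\vartheta v)\Delta\big]}{PQ(P+Q)}.$$

For $\vartheta=\frac98$, the last bracket is at most $-\frac94v\Delta$, because $\Delta\le v$. As $PQ(P+Q)\le2$, we get $k\le-\frac3{64}(1-x^2)^2u^2$. By (14), $\Lambda_{9/8}(x)<0$.

For $\vartheta=\frac32$, the bracket equals $\frac32(1-2v)\Delta\le\frac32P^4\Delta$. As $Q\ge P$, we get $k\le\frac1{32}(1-x^2)^2P$. Fourier inversion for $p_0+p_1$ gives
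$$c=\frac2\pi\int_0^1e^{-2\lambda u^2}\sqrt{1-u^2}\,du.$$
Since $e^{-2\lambda u^2}-e^{-2\lambda}\le\zeta e^{-2\lambda u^2}$, inequality (14) yields $\Lambda_{3/2}(x)\le\frac{\zeta c}{32}(1-x^2)^2$.

Both quantitative bounds pass to $x=0$ by continuity, and the first remains strictly negative there. ∎

### C.2 Proof of Lemma 3

Let $x\ge1$ and $\ell=\lambda/x^2$. Identity (6) with $f(y)=y|y|/2$ gives $\mathbb E|K_\ell|^3=2\ell M(\ell)$. Hence
$$\mathbb Eq_\vartheta(Y_x)=2\lambda xM(\ell)+\frac{\vartheta\lambda}x\Phi(\ell)+\frac\vartheta3p_0(\ell).$$
Put $b(x)=p_0(\ell)/x$. Differentiating with (1) gives
$$\frac{\Lambda_\vartheta'(x)}\lambda=x\big(b(x)-c\big)-\frac{\vartheta(3x-2)}{3x^2}\Big(2b(x)-\frac{\Phi(\ell)}x\Big).$$

Because $\sqrt\ell\,\Phi(\ell)$ is increasing, $\Phi(\ell)/x\le2c$. In particular, $b(x)\le2c$. We also use the known value $\max_{\ell>0}\sqrt\ell\,e^{-\ell}I_0(\ell)=0.4688\ldots$ from [23], which gives $b(x)\le0.469/\sqrt\lambda$. Together these show that $b(x)\le(1+\varkappa)c$. At $x=1$ this reads $a\le(1+\varkappa)c$, and so $\varkappa>0$.

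It follows that
$$\frac{\Lambda_\vartheta'(x)}\lambda\le\big(b(x)-c\big)\Big[x-\frac{2\vartheta(3x-2)}{3x^2}\Big]\le\varkappa c\Big[x-\frac{2\vartheta(3x-2)}{3x^2}\Big].$$
The bracket is non-negative because $\vartheta\le\frac32$ and $x^3-3x+2=(x-1)^2(x+2)$. Integrating from $1$ gives
$$\frac{\Lambda_\vartheta(x)}{2\lambda}\le\frac{\varkappa c}2\Big[\frac{x^2-1}2-\frac{2\vartheta}3J(x)\Big],\qquad J(x)=\int_1^x\frac{3w-2}{w^2}\,dw. \tag{15}$$

We have $J(x)=\eta+\int_1^x(w-1)\frac{2-w}{w^2}\,dw$, and $(2-w)/w^2$ decreases on $[1,2]$. So $(J(x)-\eta)/\eta^2$ decreases there, to the value $3\ln2-2>0.079$ at $x=2$. Thus $J(x)\ge\eta+0.079\eta^2$ on $[1,2]$, and $J(x)\ge1$ for $x\ge2$. Substituting these bounds into (15) proves the three estimates. ∎
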